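# Curvature-Aware Pareto Navigation: a First-Order Algorithm that Finds Local Optima in the Pareto Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on several conflicting losses must be chosen from many possible trade-offs. Optimization in Pareto set (OPT-in-Pareto) makes this choice by minimizing a criterion over the locally Pareto optimal models. For non-convex losses, existing algorithms, starting with the Pareto navigation gradient descent of Ye and Liu, guarantee only forms of first-order stationarity. These can hold at a dominated saddle point far from the Pareto set. We give an algorithm that uses only function values and gradients and finds a local solution of the original problem. For $m$ smooth losses on $\mathbb R^n$ and a problem with condition number $\kappa$, it returns a point within distance $\eta$ of a strict local minimizer of the criterion on the closure of the Pareto set. The number of gradient evaluations is polynomial in $\kappa$, $\log n$ and $\log(1/\eta)$. When $n\ge 2m-2$ and the nearly stationary points form a bounded set, $\kappa$ is finite for almost every problem. Without any conditioning assumption, the algorithm still reaches and maintains approximate second-order Pareto optimality at polynomial cost.

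## 1 Introduction

When one model has to serve several tasks, the losses $\ell_1,\dots,\ell_m$ rarely share a minimizer. The reasonable candidates form the Pareto set, and a further criterion $F$ is needed to select among them. Ye and Liu (2022) posed this selection problem for non-convex losses:

*Minimize $F$ over the parameters that are locally Pareto optimal for $\ell_1,\dots,\ell_m$.*

They proposed Pareto navigation gradient descent (PNG) and analyzed its continuous-time limit. Their main result says that the flow reaches an approximately Pareto stationary point and that its speed becomes small. Under local convexity, a fixed point also minimizes $F$ among nearby points that are at least as good on every loss.

Two gaps separate this result from the problem. First, the criterion is not compared across different trade-offs, and PNG can avoid the optimum even for quadratic losses (Roy et al., 2023). Later algorithms address this gap at the level of first-order stationarity (Roy et al., 2023; Chen et al., 2025). Second, a Pareto stationary point need not be Pareto optimal. The criterion can pull the iterates onto saddle points, so that even exact minimization over the stationary set returns a dominated model.

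We close both gaps with *curvature-aware Pareto navigation* (CPN), a discrete-time algorithm whose oracle cost is polylogarithmic in the dimension. Our main result is that CPN finds a strict local solution of OPT-in-Pareto on every regular problem (Theorem 3), and that almost every problem is regular (Theorem 4). This includes solutions at the edge of the Pareto set, where a weight vanishes or Pareto optima turn into saddles. Weaker guarantees hold without regularity (Theorems 1 and 2). To our knowledge, this is the first complexity bound for finding a local solution of OPT-in-Pareto with non-convex losses.

The stronger conclusion has a price. We assume more derivatives than Ye and Liu, and we take finite differences in exact arithmetic. The polynomials in our bounds have large degree, and we do not claim that they are optimal.

## 2 Background on Multi-objective Optimization

Let $n\ge m\ge2$, let $\mathcal C^m$ be the probability simplex, and write $\ell_\omega=\sum_i\omega_i\ell_i$. Norms are Euclidean or operator norms, $D$ denotes a derivative, and $^*$ on a linear map denotes its adjoint.

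A point is Pareto optimal on a set if no point of the set is at least as good on every loss and better on one. The Pareto set $\mathcal P^*$ consists of the points that are Pareto optimal on some neighborhood.

**Pareto Stationary Points.** Put
$$g(\theta)=\min_{\omega\in\mathcal C^m}\|\nabla\ell_\omega(\theta)\|^2,\qquad \mathcal P=\{\theta:g(\theta)=0\}.$$
Then $\mathcal P^*\subseteq\mathcal P$.

**Second-Order Conditions.** Let $J(\theta)$ be the $(m-1)\times n$ matrix with rows $(\nabla\ell_i-\nabla\ell_m)^\top$, $i<m$. Let $\varsigma(\theta)$ be its smallest singular value. Thus $\varsigma>0$ means that the gradients are affinely independent. The relevant curvature is that of $\ell_\omega$ on $\ker J$, the generalized Hessian of Smale (1973). We reach it through the soft maximum
$$\Psi_{\bar\theta,\beta}(\theta)=\frac1\beta\log\sum_i e^{\beta(\ell_i(\theta)-\ell_i(\bar\theta))}.$$
If $\omega$ denotes the corresponding softmax weights, then
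$$\nabla\Psi=\nabla\ell_\omega,\qquad \nabla^2\Psi=\nabla^2\ell_\omega+\beta\operatorname{Cov}_{i\sim\omega}(\nabla\ell_i)\preceq\nabla^2\ell_\omega+\beta J^\top J.\tag{1}$$

The next lemma is essentially classical (Smale, 1973; Wan, 1975). We include a proof in the appendix.

**Lemma 1.**

*(a) If $\omega\in\mathcal C^m$ has positive entries, $\nabla\ell_\omega(\theta)=0$, and $\nabla^2\ell_\omega(\theta)\succ0$ on $\ker J(\theta)$, then $\theta\in\mathcal P^*$.*

*(b) Let $\bar\theta$ be Pareto optimal on a ball around it of radius greater than $\tau$, and put $\beta=2\tau^{-3}\log m$. Then some $\theta$ and $\omega\in\mathcal C^m$ satisfy*
$$\|\theta-\bar\theta\|\le\tau,\qquad\|\nabla\ell_\omega(\theta)\|\le\tau^2,\qquad\nabla^2\ell_\omega(\theta)+\beta J(\theta)^\top J(\theta)\succeq-\tau I.$$

*(c) If $\theta$ lies in the topological closure $\operatorname{cl}\mathcal P^*$ and $\varsigma(\theta)>0$, then a unique $\omega\in\mathcal C^m$ satisfies $\nabla\ell_\omega(\theta)=0$. For this $\omega$, $\nabla^2\ell_\omega(\theta)\succeq0$ on $\ker J(\theta)$.*

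## 3 Optimization in Pareto Set

We study the problem
$$\min_{\theta\in\operatorname{cl}\mathcal P^*}F(\theta).\tag{2}$$
Taking the closure leaves the infimum unchanged. The following example shows that the closure is needed, and that $\mathcal P^*$ cannot be replaced by $\mathcal P$.

**Optimizing over the Stationary Set.** For $\theta=(x,y)$, let
$$\ell_{1,2}=\pm\pi x+\tfrac12(x-y)^2+\tfrac12y^2+4\cos y,\qquad F=\sqrt{1+y^2}.$$
Stationarity means $x=2y-4\sin y$ and $y-4\sin y=\pi(\omega_2-\omega_1)$. Hence $\mathcal P$ is the arc $|y|\le\pi$ of this curve. The space $\ker J$ is the $y$-axis, and the curvature along it is $2-4\cos y$. By Lemma 1, $\operatorname{cl}\mathcal P^*$ is the part of the arc with $\pi/3\le|y|\le\pi$.

The solutions of (2) have $y=\pm\pi/3$. They lie outside $\mathcal P^*$, because there both losses have an inflection in the $y$-direction. In contrast, the only stationary point of $F$ on $\mathcal P$ is the origin. It is a fixed point of PNG, since $g$ and $\nabla F$ vanish there. Yet a small vertical move decreases both losses, and the distance to $\mathcal P^*$ exceeds $1$.

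**A Semidefinite Description.** We work with $z=(\theta,\omega)$ in the affine space $\{\sum_i\omega_i=1\}$ and take derivatives within it. Let $\Pi(\theta)$ be the orthogonal projector onto $\ker J$, and set
$$G=\nabla\ell_\omega(\theta),\quad H=\nabla^2\ell_\omega(\theta),\quad M=\Pi H\Pi+I-\Pi,\quad C=\operatorname{diag}(M,\omega_1,\dots,\omega_m).$$
Where $\varsigma>0$, Lemma 1 lifts every point of $\operatorname{cl}\mathcal P^*$ to
$$\mathcal Z=\{z:\ G(z)=0,\ C(z)\succeq0\}.$$
Conversely, $G=0$ and $C\succ0$ imply $\theta\in\mathcal P^*$.

## 4 Curvature-Aware Pareto Navigation for OPT-in-Pareto

The algorithm has three jobs.

i) Far from the Pareto set, it should improve the losses.

ii) Near the set, it should decrease $F$ without drifting onto saddle points.

iii) It should do both without forming an $n\times n$ matrix.

For i), we descend on the soft maximum. For ii), we first smooth the projector:
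$$\Pi_\delta=I-J^\top(JJ^\top+\delta^2I)^{-1}J.$$
Let $C_\delta$ be $C$ with $\Pi_\delta$ in place of $\Pi$. We collect all constraints in one symmetric matrix of size $\nu=2n+m+1$ and penalize its negative eigenvalues:
$$R_\delta=\operatorname{diag}\left(C_\delta,\begin{pmatrix}0&G^\top\\G&0\end{pmatrix}\right),\qquad A=\frac{\Lambda I-R_\delta}{\Lambda+2\epsilon},\qquad\Phi=F+\operatorname{tr}A^q.\tag{3}$$
Here $\Lambda$ bounds $\|R_\delta\|$ and $q$ is a large odd integer.

For iii), draw $\xi\sim N(0,I_\nu)$, set $v=A^{(q-1)/2}\xi$, and define
$$\langle\hat g(z;\xi),d\rangle=\langle\nabla F,d\rangle+q\,v^\top DA[d]\,v,\qquad\hat H(z;\xi)\,d=D_z\hat g(z;\xi)[d].\tag{4}$$
These are unbiased estimates of $\nabla\Phi$ and $\nabla^2\Phi\,d$. They can be computed from differences of gradients (Appendix B).

The routine Descend, specified in Lemma 3, combines gradient steps with a randomized search for negative curvature. Applied to a function $f$, it returns a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\epsilon I$.

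> **Algorithm 1: Curvature-Aware Pareto Navigation**
>
> **Input:** $\theta_0$, a tolerance $0<\epsilon\le1/(6m)$, and the bound $B$ of Assumption 1.
>
> **Stage 1.** Put $\beta=2\epsilon^{-3}\log m$. Run Descend on $\Psi_{\theta_0,\beta}$ from $\theta_0$. Let $z_1$ consist of the output $\theta_1$ and its softmax weights.
>
> **Stage 2.** Put $\Lambda=4B$, $\Delta=1+B+B\|\theta_1-\theta_0\|$ and $X=\nu\Delta\Lambda/\epsilon$. Let $q$ be the least odd integer above $20(\Lambda/\epsilon)\log X$, and let $\delta^2=\epsilon/(\Delta q^3)$. Run Descend on $\Phi$ from $z_1$, using (4). Call the output $\hat z=(\hat\theta,\hat\omega)$.
>
> **Stage 3 (regular problems only).** Refine $\hat z$ by the fixed-point iteration (11).

## 5 Theoretical Properties

We first show that CPN reaches and maintains second-order Pareto optimality, and then that it optimizes $F$. One oracle call returns the values and gradients of $F,\ell_1,\dots,\ell_m$ at one point.

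**Assumption 1.** *For some $B\ge1$, the derivatives of $F$ of orders $1$ to $3$ and of each $\ell_i$ of orders $1$ to $5$ are continuous and bounded by $B$. Also $F(\theta_0)-\inf F\le B$ and $\ell_i(\theta_0)-\inf\ell_i\le B$.*

The bound on $\nabla\ell_i$ is only a normalization. If the other bounds hold, then $\|\nabla\ell_i\|^2\le2B(\ell_i-\inf\ell_i)$. The losses $(1+\ell_i-\inf\ell_i)^{1/2}$ then have bounded derivatives of orders $1$ to $5$, and the same sets $\mathcal P$ and $\mathcal P^*$. This covers the example of Section 3.

### 5.1 Pareto Optimization

**Theorem 1 (Second-Order Pareto Optimality).** *Under Assumption 1, Stages 1 and 2 use $\operatorname{poly}(m,B,1/\epsilon,1/p,\log n)$ oracle calls. With probability at least $1-p$, both runs of Descend succeed and the following hold.*

*i) Every iterate of Stage 1 satisfies $\ell_i(\theta)\le\ell_i(\theta_0)+\epsilon^3/2$ for all $i$.*

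*ii) For every iterate $\theta$ of Stage 2 there is $\omega'\in\mathcal C^m$ with positive entries such that*
$$\|\nabla\ell_{\omega'}(\theta)\|\le15mB\epsilon,\qquad\nabla^2\ell_{\omega'}(\theta)\succeq-15mB\epsilon I\ \text{ on }\ker J(\theta).$$

*iii) Every point that is Pareto optimal on a ball around it of radius greater than $\epsilon$ is within distance $\epsilon$ of some $\theta$ whose penalty $\operatorname{tr}A^q$ is at most $\epsilon^2$ for a suitable $\omega$.*

By ii) and Lemma 1(a), each iterate $\theta$ of Stage 2 is an exact local Pareto optimum of the slightly perturbed losses
$$x\mapsto\ell_i(x)-\nabla\ell_{\omega'}(\theta)^\top(x-\theta)+8mB\epsilon\|x-\theta\|^2.$$
Part iii) says that the penalty excludes no part of the Pareto set as $\epsilon\to0$.

### 5.2 Criterion Optimization

Fix $\sigma\in(0,1]$ and put $\kappa=mB/\sigma$. Below, $c$ is a sufficiently large absolute constant. Our first result compares $\hat\theta$ with all nearby Pareto points, whatever their trade-off. Its only extra hypothesis can be checked at the output.

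**Theorem 2 (Stationarity on the Pareto Set).** *On the event of Theorem 1, suppose that $\varsigma(\hat\theta)\ge\sigma$ and $\epsilon\le\kappa^{-c}$. Then*
$$\nabla F(\hat\theta)^\top(\theta-\hat\theta)\ge-\epsilon^{3/2}\quad\text{for all }\theta\in\operatorname{cl}\mathcal P^*\text{ with }\|\theta-\hat\theta\|\le\kappa^{-c}\sqrt\epsilon.$$

The comparison radius has order $\sqrt\epsilon$, while the constraint violation has order $\epsilon$. On a degenerate problem, however, the ball may contain no Pareto point. To obtain an actual local solution we need a notion of conditioning.

Where $\varsigma>0$, define the Fritz John residual for minimizing $F$ on $\mathcal Z$:
$$\chi(z)=\|G\|+\max\{0,-\lambda_{\min}(C)\}+\min_{\lambda_0,y,Y}\Big(\|\lambda_0\nabla F-DG^*y-DC^*Y\|+|\langle Y,C\rangle|\Big).$$
The minimum is over $\lambda_0\ge0$, $y\in\mathbb R^n$ and $Y\succeq0$ with $\lambda_0+\|y\|+\operatorname{tr}Y=1$.

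Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $C(z)$. Choose orthonormal eigenvectors that respect the diagonal blocks of $C$. For $k\ge0$, let $U$ contain the first $k$ of them and $U_\perp$ the rest. Holding these fixed, define near $z$
$$V=U-U_\perp(U_\perp^\top CU_\perp)^{-1}U_\perp^\top CU,\qquad N=V^\top CV,\qquad\Gamma=(G,N).\tag{5}$$
The Schur complement $N$ takes values in the space $\mathbb S$ of symmetric $k\times k$ matrices with the inherited block structure. We give $\mathbb S$ the Frobenius norm.

**Definition 1.** The point $z$ is *$\sigma$-nondegenerate* if the following hold for some $k$.

(a) $\mu_{k+1}\ge\max\{\sigma,2\mu_k\}$, where $\mu_0=0$.

(b) $D\Gamma(z)$ is onto, with singular values at least $\sigma$.

(c) The minimizer $\lambda=(y,Y)\in\mathbb R^n\times\mathbb S$ of $\|\nabla F-D\Gamma^*\lambda\|$ has $Y\succeq\sigma I$.

(d) The Hessian of $F-\langle\lambda,\Gamma\rangle$, restricted to $\ker D\Gamma(z)$, has no eigenvalue in $(-\sigma,\sigma)$.

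The problem is *$\sigma$-regular* if, whenever $g(\theta)\le\sigma^2$, we have $\varsigma(\theta)\ge\sigma$ and every $z=(\theta,\omega)$ with $\chi(z)\le\sigma$ is $\sigma$-nondegenerate.

These are quantitative forms of constraint nondegeneracy, strict complementarity and the Morse property. They allow $H$ to be singular or indefinite. They also allow $F$ to have saddles and maxima on the Pareto set.

**Theorem 3 (CPN Finds a Local Optimum).** *Let Assumption 1 hold, let the problem be $\sigma$-regular, and let $\epsilon\le\kappa^{-c}$. On the event of Theorem 1, there is a strict local minimizer $\theta^*$ of $F$ on $\operatorname{cl}\mathcal P^*$ with*
$$\|\hat\theta-\theta^*\|\le\kappa^{c/2}\epsilon.$$
*With $\epsilon=\kappa^{-c}$ and any $\eta\in(0,1)$, Algorithm 1 returns a point within distance $\eta$ of such a minimizer, with probability at least $1-p$, using*
$$\operatorname{poly}(\kappa,1/p,\log n)+\operatorname{poly}(\kappa)\log^2\frac n{p\eta}$$
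*oracle calls.*

To show that regularity is typical, we use bounded perturbations built from $\rho(\theta)=\theta/\sqrt{1+\|\theta\|^2}$. They preserve Assumption 1, with a larger $B$.

**Theorem 4 (Almost Every Problem Is Regular).** *Let $F,\ell_i\in C^\infty$, let $n\ge2m-2$, and suppose that $\liminf_{\|\theta\|\to\infty}g(\theta)>0$. For Lebesgue-almost all $a_0,\dots,a_m\in\mathbb R^n$ and symmetric matrices $S$, the problem with criterion $F+a_0^\top\rho$ and losses $\ell_i+a_i^\top\rho+\rho^\top S\rho$ is $\sigma$-regular for some $\sigma>0$.*

Theorem 4 is qualitative and gives no lower bound on $\sigma$.

## 6 Related Work

**Algorithms for OPT-in-Pareto.** After Ye and Liu (2022), the closest works are Roy et al. (2023) and Chen et al. (2025). Roy et al. reach a stationary weight vector in $O(\epsilon^{-2})$ rounds, using Hessians of strongly convex losses. In that setting $\mathcal P=\mathcal P^*$. Chen et al. allow non-convex losses and find stationary points of a penalized merit function. With a single lower-level loss, Cao et al. (2025) give discrete-time rates for first-order stationarity of the dynamic barrier method. These methods have cheaper iterations than ours, but their guarantees do not exclude saddle points.

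**Second-Order Conditions and Genericity.** The generic structure of Pareto sets was studied by Smale (1973), de Melo (1976) and Wan (1978). Lovison (2011) approximates the stable part of the Pareto set by meshing the domain. Lemma 1(b) is a sequential optimality condition in the spirit of Andreani et al. (2017). The proof of Theorem 4 adapts the genericity arguments of Spingarn and Rockafellar (1979) and Shapiro (1997) to constraints formed from derivatives of the losses.

**Bilevel and Semidefinite Optimization.** Zhang et al. (2026) impose second-order stationarity on a scalar lower-level problem and bound a regularized hypergradient. For nonlinear semidefinite programs, Arahata et al. (2021) and Yamakawa (2025) find second-order stationary points with barrier and penalty methods. The complexity bound of Arahata et al. uses Hessians, a strictly feasible start and dimension-dependent constants.

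**Escaping Saddle Points.** Definition 1 plays the role of the strict saddle property of Ge et al. (2015). Polylogarithmic dependence on dimension for gradient descent is due to Jin et al. (2017). Descend is a simple variant of the negative curvature search of Allen-Zhu and Li (2018). Trace powers as smooth spectral surrogates appear in Nesterov (2007), and (4) is a trace estimator of the type studied by Hutchinson (1989).

## 7 Conclusion

For non-convex losses, optimizing a criterion over Pareto stationary points can give the wrong answer. A trace-power penalty enforces the missing curvature condition using gradients alone. On regular problems it yields a strict local solution of OPT-in-Pareto, at an oracle cost polylogarithmic in dimension and accuracy. The best dependence on $\kappa$ and the case of noisy gradients remain open.

## A Theoretical Analysis

Write
$$\psi(\mu)=\Big(\frac{\Lambda-\mu}{\Lambda+2\epsilon}\Big)^q,$$
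so that $\operatorname{tr}A^q=\operatorname{tr}\psi(R_\delta)$. If $\|\omega\|_1\le3$, then $\|R_\delta\|\le\Lambda$ and $A\succeq0$. We write $R_0$ and $\Phi_0$ for the versions of (3) that use the exact projector. Lemmas 2–5 are in Section A.1.

The symbol $Q$ denotes a power of $\kappa$ with an absolute exponent, which may change from line to line. Since $\kappa\ge2$, it absorbs numerical constants. We choose $c$ last, so that $Q\epsilon$ is below each of the finitely many thresholds $1/Q$ that occur.

### Theorem 1 [Second-Order Pareto Optimality]

*Proof.* i) The function $\Psi=\Psi_{\theta_0,\beta}$ has its first three derivatives bounded by $\operatorname{poly}(B,\beta)$. Moreover,
$$\Psi(\theta_0)=\epsilon^3/2,\qquad\Psi\ge\max_i(\ell_i-\ell_i(\theta_0))\ge-B.$$
Lemma 3 applies with $\mathcal K=\mathbb R^n$ and noiseless estimates. Since $\Psi$ decreases, i) follows. The bound on the number of steps gives $\Delta\le\operatorname{poly}(m,B,1/\epsilon)$. By (1), the point $z_1$ satisfies
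$$\omega\in\mathcal C^m,\qquad\|G\|\le\epsilon,\qquad H+\beta J^\top J\succeq-\epsilon I.\tag{6}$$

iii) The parameters satisfy $\beta\delta^2\le1$, and
$$\Pi_\delta J^\top J\Pi_\delta=\delta^2\Pi_\delta(I-\Pi_\delta)\preceq\delta^2(I-\Pi_\delta).$$
Hence (6) implies $\Pi_\delta H\Pi_\delta+I-\Pi_\delta\succeq-\epsilon I$, and so $R_\delta\succeq-\epsilon I$. By Lemma 2, every point satisfying (6) has penalty at most $\nu X^{-2}\le\epsilon^2$. Lemma 1(b) with $\tau=\epsilon$ now gives iii).

ii) Let $\mathcal K=\{z:\|\omega\|_1\le3,\ \Phi(z)\le\Phi(z_1)\}$. On $\mathcal K$,
$$0\le\operatorname{tr}A^q\le F(\theta_1)-\inf F+1\le\Delta.$$
Lemma 2 gives $R_\delta\succeq-3\epsilon I$. Since $\Pi_\delta$ is the identity on $\ker J$, this implies
$$\|G\|\le3\epsilon,\qquad\omega_i\ge-3\epsilon,\qquad H\succeq-3\epsilon I\text{ on }\ker J.$$
In particular $\|\omega\|_1\le1+6m\epsilon\le2$. A step of length at most $1/m$ that decreases $\Phi$ therefore stays in $\mathcal K$. Also $\Phi\ge\Phi(z_1)-\Delta$ on $\mathcal K$. Lemmas 3 and 4 give the cost bound and show that all iterates lie in $\mathcal K$.

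Finally, put $\omega_i'=(\omega_i+4\epsilon)/(1+4m\epsilon)$. These weights are positive and $\|\omega'-\omega\|_1\le12m\epsilon$, which proves ii). ∎

### Theorem 2 [Stationarity on the Pareto Set]

*Proof.* Put $\hat Y=-\psi'(R_0(\hat z))\succeq0$. Lemma 5 gives
$$\|\nabla F(\hat\theta)-DR_0(\hat z)^*\hat Y\|\le Q\epsilon.$$
Eigenvalues of $R_0(\hat z)$ below $-\epsilon$ contribute negatively to $\langle\hat Y,R_0(\hat z)+\epsilon I\rangle$. By Lemma 2, the others contribute at most $2\nu\Lambda X^{-2}\le\epsilon^2$.

Let $\theta$ be as in the theorem. Then $\varsigma(\theta)>0$, so $\theta$ lifts to $z=(\theta,\omega)$ with $R_0(z)\succeq0$. We have
$$J(\hat\theta)^\top(\omega_i-\hat\omega_i)_{i<m}=G(\hat\theta,\omega)-G(\hat z),$$
and the right side has norm at most $B\|\theta-\hat\theta\|+3\epsilon$. Thus $d=z-\hat z$ satisfies $\|d\|\le Q\kappa^{-c/2}\sqrt\epsilon$. For large $c$ the Taylor remainder $Q\|d\|^2$ is at most $\epsilon$, so
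$$0\preceq R_0(z)\preceq R_0(\hat z)+DR_0(\hat z)[d]+\epsilon I.$$
Pairing with $\hat Y$ gives $0\le\epsilon^2+\nabla F(\hat\theta)^\top(\theta-\hat\theta)+Q\epsilon\|d\|$. The two error terms sum to at most $\epsilon^{3/2}$. ∎

### Theorem 3 [CPN Finds a Local Optimum]

*Proof.* Theorem 1 gives $g(\hat\theta)\le\sigma^2$. Hence $\varsigma(\hat\theta)\ge\sigma$, and Lemma 5 applies. Write
$$\Phi_0=F+\varphi(G)+\operatorname{tr}\psi(C),$$
where the polynomial $\varphi$ is the contribution of the last block of $R_0$. In steps i)–iii), everything is evaluated at $\hat z$.

**i) The output is nondegenerate.** Put $\hat y=-\nabla\varphi(G)$ and $\hat Y=-\psi'(C)$. The eigenvalues of $\hat Y$ are $r_a=-\psi'(\mu_a)\ge0$. Lemma 5 gives
$$\|\nabla F-DG^*\hat y-DC^*\hat Y\|\le Q\epsilon,\qquad\mu_1\ge-4\epsilon.$$
By Lemma 2, $r_a\le X^{-2}$ whenever $\mu_a\ge0$. Therefore $|\langle\hat Y,C\rangle|\le4\epsilon\operatorname{tr}\hat Y+\epsilon^2$. Normalizing $(1,\hat y,\hat Y)$ shows that $\chi(\hat z)\le Q\epsilon\le\sigma$.

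Let $k$, $\Gamma$ and $\lambda$ be given by Definition 1. Surjectivity of $D\Gamma$ forces $k\le\dim\mathbb S\le m-1$. On a ball of radius $1/Q$ we have $U_\perp^\top CU_\perp\succeq(\sigma/2)I$, and the first three derivatives of $\Gamma$ are bounded by $Q$. On this ball, $C\succeq0$ if and only if $N\succeq0$, and likewise for $\succ$. Since $U_\perp^\top CV=0$,
$$DN[d]=V^\top DC[d]\,V.\tag{7}$$

**ii) The first $k$ constraints are nearly active.** Put $\hat\lambda=(\hat y,U^\top\hat YU)$. Since $\sum_{a>k}r_a\le\epsilon^2$, we have $\|\nabla F-D\Gamma^*\hat\lambda\|\le Q\epsilon$. Condition (b) gives $\|\lambda\|\le Q$ and $\|\hat\lambda-\lambda\|\le Q\epsilon$. Condition (c) then gives $r_a\ge\sigma/2>X^{-2}$ for $a\le k$. Consequently,
$$-4\epsilon\le\mu_a<0\quad(a\le k),\qquad\|\Gamma(\hat z)\|\le Q\epsilon.\tag{8}$$

**iii) The reduced Hessian is positive.** Take a unit vector $d\in\ker D\Gamma$, and write $E=DC[d]$ in the eigenbasis of $C$. The Daleckii–Krein formula (Bhatia, 1997, Chapter V) states that
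$$\frac{d^2}{dt^2}\operatorname{tr}\psi(C+tE)\Big|_{t=0}=\sum_{a,b}\psi'[\mu_a,\mu_b]E_{ab}^2,$$
where $\psi'[\cdot,\cdot]$ is the divided difference of $\psi'$. Since $DG[d]=0$,
$$\nabla^2\Phi_0[d,d]=\nabla^2F[d,d]-\langle\hat y,D^2G[d,d]\rangle-\langle\hat Y,D^2C[d,d]\rangle+\sum_{a,b}\psi'[\mu_a,\mu_b]E_{ab}^2.\tag{9}$$
The terms with $a,b\le k$ vanish, because $DN[d]=0$. The terms with $a,b>k$ sum to at most $X^{-2}\nu\|E\|^2\le Q\epsilon^2$. For $a\le k<b$, (8) gives
$$\psi'[\mu_a,\mu_b]=\frac{r_a-r_b}{\mu_b-\mu_a}\le\frac{r_a}{\mu_b}.$$
On the other hand, differentiating (5) twice gives
$$(D^2N[d,d])_{aa}=(D^2C[d,d])_{aa}-2\sum_{b>k}\frac{E_{ab}^2}{\mu_b}.\tag{10}$$
Comparing (9) with (10), and using Lemma 5, we obtain
$$\nabla^2(F-\langle\hat\lambda,\Gamma\rangle)[d,d]\ge\nabla^2\Phi_0[d,d]-Q\epsilon^2\ge-Q\epsilon.$$
A bound of the same form holds with $\lambda$ in place of $\hat\lambda$. By (d), the Hessian of $F-\langle\lambda,\Gamma\rangle$ is therefore at least $\sigma I$ on $\ker D\Gamma$.

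**iv) An exact critical point is nearby.** Let
$$\mathcal L(z,\lambda')=F(\theta)-\langle\lambda',\Gamma(z)\rangle,\qquad w_0=(\hat z,\lambda),\qquad\mathcal H=\nabla^2\mathcal L(w_0).$$
Step ii) gives $\|\nabla\mathcal L(w_0)\|\le Q\epsilon$.

A linear system with matrix $\mathcal H$ can be solved in three steps. Condition (b) determines the component of the primal variable orthogonal to $\ker D\Gamma$. Step iii) determines the component in $\ker D\Gamma$. Condition (b) then determines the multiplier. Each step loses a factor of at most $Q$, so $\|\mathcal H\|,\|\mathcal H^{-1}\|\le Q_1$ for a fixed power $Q_1$ of $\kappa$.

Consider the map
$$w\mapsto w-Q_1^{-2}\,\mathcal H\,\nabla\mathcal L(w).\tag{11}$$
Its derivative has norm at most $1-Q_1^{-4}+Q\|w-w_0\|$, and it moves $w_0$ by at most $Q\epsilon$. It therefore maps a ball of radius $1/Q$ into itself and contracts it by the factor $1-Q_1^{-4}/2$. The fixed point $w^*=(z^*,y^*,Y^*)$ satisfies $\nabla\mathcal L(w^*)=0$ and $\|w^*-w_0\|\le Q\epsilon$.

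Thus $\Gamma(z^*)=0$. The margins $\sigma$ survive a perturbation of size $Q\epsilon$. Hence $D\Gamma(z^*)$ is onto, $Y^*\succ0$, and $\nabla_z^2\mathcal L(w^*)\succ0$ on $\ker D\Gamma(z^*)$.

**v) This point is a strict local solution.** Since $\Gamma$ is a submersion at $z^*$, there are points tending to $z^*$ with $G=0$ and $N\succ0$. At these points $C\succ0$, so Lemma 1(a) gives $\theta^*\in\operatorname{cl}\mathcal P^*$.

Suppose that $\theta_j\in\operatorname{cl}\mathcal P^*\setminus\{\theta^*\}$ tend to $\theta^*$ with $F(\theta_j)\le F(\theta^*)$. Lemma 1(c) lifts them to $z_j\in\mathcal Z$. Since $J(\theta^*)$ has full rank, $d_j=z_j-z^*$ tends to zero. Then
$$0\ge F(\theta_j)-F(\theta^*)=\tfrac12\nabla_z^2\mathcal L(w^*)[d_j,d_j]+\langle Y^*,N(z_j)\rangle+o(\|d_j\|^2).$$
As $Y^*\succ0$ and $N(z_j)\succeq0$, this forces $N(z_j)=O(\|d_j\|^2)$. Any limit point $d$ of $d_j/\|d_j\|$ thus lies in $\ker D\Gamma(z^*)$ and has $\nabla_z^2\mathcal L(w^*)[d,d]\le0$. This contradicts step iv).

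Theorem 1 bounds the cost of Stages 1 and 2. Appendix B bounds the cost of Stage 3. ∎

### Theorem 4 [Almost Every Problem Is Regular]

*Proof.* We use two consequences of Sard's theorem (Guillemin and Pollack, 1974).

- If a smooth family of maps is transverse to a submanifold, then so is almost every member of the family.
- If $f$ is smooth on a submanifold of $\mathbb R^n$, then $f(x)+a^\top x$ has only nondegenerate critical points for almost every $a$.

All symbols below refer to the perturbed problem. Note that $\rho$ is a diffeomorphism onto the open unit ball.

**i) Affine independence.** At any $z$, varying $a_1,\dots,a_m$ changes $(G,J)$ arbitrarily. The conditions $G=0$ and $\operatorname{rank}J\le m-2$ define a finite union of submanifolds of codimension at least $n+(n-m+2)$. This exceeds the dimension $n+m-1$ of the space of $z$. So $\varsigma>0$ on $\mathcal P$ for almost all parameters.

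**ii) Surjectivity.** On the open set where $\varsigma>0$, fix $k_1$ and a proper subset $\mathcal I\subset\{1,\dots,m\}$. Consider the conditions
$$G=0,\qquad\dim\ker M=k_1,\qquad\omega_{\mathcal I}=0.$$
If $U_1$ spans $\ker M$, transversality means that the derivative of $(G,U_1^\top MU_1,\omega_{\mathcal I})$, with $U_1$ held fixed, is onto.

Varying $S$ and adding a common vector to $a_1,\dots,a_m$ leaves $J$ unchanged and changes $(G,H)$ arbitrarily. Since $\ker M\subseteq\ker J$, it changes $(G,U_1^\top MU_1)$ arbitrarily. The coordinates $\omega_{\mathcal I}$ can be varied directly. Hence the family is transverse. For almost all parameters, $D\Gamma$ is therefore onto at every $z\in\mathcal Z$, when $U$ spans $\ker C(z)$.

**iii) The criterion.** Fix such parameters. The set $\mathcal Z$ is covered by countably many local manifolds $\mathcal X=\{\Gamma=0\}$, each of dimension $m-1-\dim\mathbb S$. The derivative of $G$ in $(\omega_1,\dots,\omega_{m-1})$ is the injective map $J^\top$. So $z\mapsto\rho(\theta)$ is an immersion on $\mathcal X$. For almost every $a_0$, the criterion then has only nondegenerate critical points on every $\mathcal X$.

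Next consider $\nabla F=D\Gamma^*(y,Y)$ with $z\in\mathcal X$ and $Y\in\mathbb S$ singular. The $\omega$-components do not involve $a_0$, and they impose $m-1$ independent linear equations on $y$. The triples $(z,y,Y)$ satisfying them lie in finitely many manifolds of dimension at most
$$(m-1-\dim\mathbb S)+(n-m+1)+(\dim\mathbb S-1)=n-1.$$
The $\theta$-components express $a_0$ as a smooth function of the triple. Thus only a null set of $a_0$ admits a singular multiplier. By (7), changing the base point of $\Gamma$ within $\mathcal X$ changes $Y$ by a congruence, so this conclusion does not depend on the base point.

**iv) Uniform margins.** Let $\chi(z)=0$, and let $U$ span $\ker C(z)$. The matrix multiplier in the definition of $\chi$ is supported on this kernel, and step ii) forces $\lambda_0>0$. So $\nabla F=D\Gamma^*(y,Y)$ with $Y\succeq0$. By step iii), $Y\succ0$ and the reduced Hessian is nonsingular. Hence $z$ is nondegenerate with a positive margin. By continuity of the spectral subspace, a neighborhood of $z$ is nondegenerate with half that margin.

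The gradients of the perturbations vanish at infinity. So for small $\sigma_0$ the set $\{g\le\sigma_0^2\}$ is compact, and by step i) we may assume that $\varsigma\ge\sigma_0$ on it. If no $\sigma$ worked, there would be points $z_j$ with $g(\theta_j)\le j^{-2}$ and $\chi(z_j)\le1/j$ that are not $(1/j)$-nondegenerate. They are bounded, so they accumulate at a zero of the continuous function $\chi$. This contradicts the previous paragraph. ∎

### A.1 Technical Lemmas

*Proof of Lemma 1.* (a) Suppose that points $\theta_j\ne\theta$ tend to $\theta$ and are no worse on every loss. Let $d$ be a limit point of their unit directions from $\theta$. Then $\nabla\ell_i^\top d\le0$ for all $i$. The $\omega$-average of these numbers is zero, so all of them vanish and $d\in\ker J$. The inequality $\ell_\omega(\theta_j)\le\ell_\omega(\theta)$ now gives $\nabla^2\ell_\omega[d,d]\le0$, a contradiction.

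(b) Minimize $\Psi_{\bar\theta,\beta}(\theta)+\frac\tau2\|\theta-\bar\theta\|^2$ over a closed ball of radius slightly greater than $\tau$. On this ball $\Psi\ge0$, and the value at the center is $\tau^3/2$. So a minimizer is within $\tau$ of $\bar\theta$ and is interior. Its first- and second-order conditions, together with (1), give the claim.

(c) Apply (b) at points of $\mathcal P^*$ tending to $\theta$, with $\tau\to0$, and pass to a convergent subsequence of weights. The inequalities pass to the limit because $\Pi$ is continuous near $\theta$. Uniqueness follows from the full rank of $J$. ∎

**Lemma 2.** *On $[-\epsilon,\Lambda]$, the functions $\psi$, $-\psi'$ and $\psi''$ take values in $[0,X^{-2}]$. For $\mu\le-3\epsilon$, $\psi(\mu)>\Delta$. If $A\succeq0$ and $q-3\le i\le q$, then any product $W$ of $i$ factors $A$ and further factors $E_1,\dots,E_j$ satisfies*
$$|\operatorname{tr}W|\le e\,(1+\operatorname{tr}A^q)\,\|E_1\|\cdots\|E_j\|.\tag{12}$$

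*Proof.* We have $q\le X^2$. On $[-\epsilon,\Lambda]$ the three functions are at most $q^2e^{-(q-2)\epsilon/(2\Lambda)}\le eX^{-6}$. For $\mu\le-3\epsilon$, we have $\psi(\mu)\ge e^{q\epsilon/(4\Lambda)}\ge X^5$.

Hölder's inequality for Schatten norms gives $|\operatorname{tr}W|\le\operatorname{tr}A^i\prod_l\|E_l\|$. Finally, $\operatorname{tr}A^i\le\nu^{3/q}(\operatorname{tr}A^q)^{i/q}$ and $\nu^{3/q}\le e$. ∎

**Lemma 3 (Descend).** *Let $f$ be $C^3$ on an affine space of dimension at most $\nu$. Let $K\ge1$ and $z_0\in\mathcal K$. Suppose that at every $z\in\mathcal K$:*

- *$f(z)\ge f(z_0)-K$;*
- *on the ball of radius $1/K$ around $z$, $\|\nabla^2f\|,\|\nabla^3f\|\le K$, and every point with $f\le f(z)$ lies in $\mathcal K$;*
- *one can sample a vector $\hat g$ and a linear map $\hat H$ with means $\nabla f(z)$ and $\nabla^2f(z)$, such that $\mathbb E\|\hat g\|^2\le K^2$ and $\mathbb E\|\hat Hu\|^2\le K^2\|u\|^2$ for all $u$.*

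*There is a routine that uses $\operatorname{poly}(K,1/\epsilon,1/p,\log\nu)$ samples of $\hat g$ and $\hat Hu$, and takes $\operatorname{poly}(K/\epsilon)$ steps of length at most $1/K$. With probability at least $1-p$, every step decreases $f$, and the output satisfies $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\epsilon I$.*

*Proof.* Set
$$t=\frac\epsilon{8K},\quad\zeta=\frac{\epsilon t}{48},\quad\alpha=\frac\epsilon{16K^2},\quad T_0=\Big\lceil\frac{48K}{\epsilon t^2}\Big\rceil+1,\quad p'=\frac p{5T_0},\quad T=\Big\lceil\frac4{\alpha\epsilon}\log\frac{2\nu}{p'^2}\Big\rceil.$$
A bar denotes an average of $b$ fresh samples. The routine runs at most $T_0$ rounds of the following form.

1. If $\|\bar g\|>\epsilon/2$, move a distance $t$ along $-\bar g$ and end the round.
2. Otherwise draw $u_0\sim N(0,I)$ and compute $u_{j+1}=(I-\alpha\bar H_j)u_j$ for $0\le j<T$.
3. If $u_j^\top\bar H_ju_j\le-\frac\epsilon4\|u_j\|^2$ for some $j$, move a distance $t$ along whichever of $\pm u_j$ has nonpositive inner product with $\bar g$. If there is no such $j$, stop.

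Take $b\ge8(T+1)K^2/(p'\zeta^2)$. By Chebyshev's inequality, except with probability $p'$ per round,
$$\|\bar g-\nabla f\|\le\zeta/2,\qquad\|(\bar H_j-\nabla^2f)u_j\|\le\zeta\|u_j\|/2\quad(j<T).$$
A move in step 1 then decreases $f$ by at least $\epsilon t/4$. A move in step 3 follows a direction of curvature at most $-\epsilon/8$, so it changes $f$ by at most
$$t\zeta-\frac{\epsilon t^2}{16}+\frac{Kt^3}6=-\frac{\epsilon t^2}{48}.$$
The routine therefore stops within $T_0$ rounds, at a point with $\|\nabla f\|\le\epsilon$. In the stopping round,
$$\|u_{j+1}\|^2\le\big(1+\tfrac12\alpha\epsilon+4\alpha^2K^2\big)\|u_j\|^2\le(1+\alpha\epsilon)\|u_j\|^2.\tag{13}$$

Consider a round in which $\lambda_{\min}(\nabla^2f)<-\epsilon$, with unit eigenvector $x$. Put
$$a=\|I-\alpha\nabla^2f\|=1-\alpha\lambda_{\min}>1+\alpha\epsilon,\qquad W=(I-\alpha\bar H_{T-1})\cdots(I-\alpha\bar H_0).$$
Independence gives $\mathbb EWx=a^Tx$ and $\mathbb E\|Wx\|^2\le a^{2T}e^{T/b}$. So $x^\top Wx\ge a^T/2$, except with probability $8T/b\le p'$.

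Given $W$, the variable $x^\top Wu_0$ is Gaussian with standard deviation at least $x^\top Wx$. Hence, except with further probability $2p'$,
$$\|u_T\|\ge p'a^T/2,\qquad\|u_0\|^2\le\nu/p'.$$
By the choice of $T$, this is incompatible with (13), so the routine does not stop in such a round. A union bound over the rounds completes the proof. It leaves probability $p'$ per round for Appendix B. ∎

**Lemma 4.** *At any $z$ with $\|\omega\|_1\le2$ and $\operatorname{tr}A^q\le\Delta$, the function $\Phi$ and the estimates (4) satisfy the derivative and moment bounds of Lemma 3, with $K=\operatorname{poly}(m,B,\Delta,q,1/\delta)$.*

*Proof.* Let $K'$ denote polynomials of this form. Where $\|\omega\|_1\le3$, the first three derivatives of $A$ are bounded by $K'$. By the product rule and (12), the first three derivatives of $\operatorname{tr}A^q$ are bounded by $K'(1+\operatorname{tr}A^q)$. Grönwall's inequality gives $1+\operatorname{tr}A^q\le e(1+\Delta)$ on a ball of radius $1/K'$. This proves the derivative bounds.

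Put $s=(q-1)/2$. Unbiasedness follows from $\mathbb Evv^\top=A^{q-1}$. For a unit vector $d$, let $v'=D(A^s)[d]\,\xi$. Then
$$\|\hat g\|\le K'(1+\|v\|^2),\qquad\|\hat Hd\|\le K'(1+\|v\|^2+\|v'\|^2).$$
Every matrix $W$ satisfies $\mathbb E\|W\xi\|^4\le3\|W\|_F^4$, and $\|A^s\|_F^2=\operatorname{tr}A^{q-1}\le e(1+\Delta)$. The matrix $D(A^s)[d]$ is a sum of $s$ terms $A^i\,DA[d]\,A^j$ with $i+j=s-1$. The squared Frobenius norm of each is a trace with $q-3$ factors $A$, so (12) bounds it by $K'$. ∎

**Lemma 5.** *On the event of Theorem 1, let $\varsigma(\hat\theta)\ge\sigma$ and $\epsilon\le\kappa^{-c}$. Then the first three derivatives of $R_0$ are bounded by $Q$ within distance $1/Q$ of $\hat z$, and*
$$R_0(\hat z)\succeq-4\epsilon I,\qquad\|\nabla\Phi_0(\hat z)\|\le Q\epsilon,\qquad\nabla^2\Phi_0(\hat z)\succeq-Q\epsilon I.$$

*Proof.* On such a ball $\varsigma\ge\sigma/2$, which gives the derivative bounds. The identity
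$$\Pi_\delta-\Pi=\delta^2J^\top(JJ^\top)^{-1}(JJ^\top+\delta^2I)^{-1}J$$
shows that $R_\delta-R_0$ and its first two derivatives have norm at most $Q\delta^2\le\epsilon$. This gives the first inequality.

Let $A_\tau$, $\tau\in[0,1]$, interpolate linearly between the matrices $A$ built from $R_\delta$ and from $R_0$. Each $A_\tau$ is positive semidefinite. By (12), for $j=0,1,2$,
$$\|\partial_\tau D_z^j\operatorname{tr}A_\tau^q\|\le Qq^3\delta^2(1+\operatorname{tr}A_\tau^q).$$
The case $j=0$ and Grönwall's inequality give $1+\operatorname{tr}A_\tau^q(\hat z)\le e(1+\Delta)$. So the gradients and Hessians of $\Phi$ and $\Phi_0$ at $\hat z$ differ by at most $Qq^3\delta^2\Delta=Q\epsilon$. The guarantee of Descend finishes the proof. ∎

## B Implementation with Gradients

**Finite Differences.** By the chain rule, one sample of (4) needs $\operatorname{poly}(m)\,q$ vectors of the form $\nabla^{j+1}\ell_i(\theta)[u_1,\dots,u_j]$ with $j\le3$, and one product with $\nabla^2F$. The remaining work consists of vector operations and linear systems of size $m-1$. A $j$-fold difference of gradients with step $h$ approximates such a vector with $2^j$ oracle calls. For unit directions the error is at most $jBh$. Stage 1 needs only $j\le1$.

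Couple a round of Descend with an exact round that uses the same Gaussian samples. Outside an event of probability $p'$, these samples are bounded and $\|u_0\|$ is bounded below. On the accuracy event of Lemma 3, we also have $2^{-j}\le\|u_j\|/\|u_0\|\le2^j$.

A round has a bounded number of operations. Hence the computed gradient, unit directions and test ratios converge to the exact ones as $h\to0$, uniformly over the problems satisfying Assumption 1. The descent estimates and (13) hold with a margin. So a step $h>0$ depending only on $(n,m,B,\epsilon,p)$ preserves Lemma 3. The number of calls does not depend on $h$.

**The Refinement Stage.** We implement (11) with a working accuracy $\eta'$. By (8), every eigenvalue of $M(\hat z)$ and every $\hat\omega_i$ is either negative or at least $\sigma$. The active weights are thus known from their signs.

To find the negative eigenspace $U_1$ of $M$, apply $(I-M/\Lambda)^j$ to a standard Gaussian $n\times m$ matrix $\Xi$. The component in that eigenspace does not shrink, and the rest shrinks by a factor $e^{-j\sigma/\Lambda}$. With probability at least $1-2p$,
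$$\|\Xi\|^2\le nm/p,\qquad\sigma_{\min}(U_1^\top\Xi)\ge p/m^{3/2}.$$
The second bound holds because each of the fewer than $m$ rows is within $p/m$ of the span of the others with probability at most $p/m$. Take $j=Q\log(n/(p\eta'))$. The left singular vectors with singular values above $p/(2m^2)$ then give an orthonormal basis of the eigenspace to accuracy $\eta'$. The choice of basis only conjugates $N$.

The matrix $V$ in (5) and the initial multiplier $\lambda$ solve positive definite systems of condition number at most $Q$. Gradient iteration finds them with $Q\log(1/\eta')$ products. By (5) and (7), this evaluates $\nabla\mathcal L$ with error $Q\eta'$. A difference of two such evaluations with step $\sqrt{\eta'}$ gives a product with $\mathcal H$, with error $Q\sqrt{\eta'}$.

The map (11) contracts by a factor $1-1/Q$. So $Q\log(2/\eta)$ iterations with $\eta'=(\eta/Q)^2$ reach distance $\eta$ from $w^*$. Stage 3 therefore uses $\operatorname{poly}(\kappa)\log^2(n/(p\eta))$ calls. Dividing $p$ by a constant accounts for the failure probabilities of the three stages.
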